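# Sharp Dimension Explicit $L^q$ Error Bounds for Two-Layer Neural Networks on Barron Spectrum Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the $L^q$ error of two-layer neural networks on the unit cube depends jointly on the width $n$, the dimension $d$ and the index $q$, for targets with a finite spectral moment of order $s$. For $1/2<s<(d+1)/2$ we prove the bound $C\sqrt q\,d^{1/2-s}n^{-1/2-(2s-1)/(2d)}$ on the Barron spectrum space of Meng and Ming. This improves both the rate and the power of $d$ in their estimate, and both powers are optimal for $q\ge2$ and ReLU$^k$ networks with unrestricted weights. On the spectral Barron space, for fixed $q\ge2$, the same expression is the exact order for all $n\ge e^d$, and for smaller $n$ we find the order up to a power of $\log d$. For $0<s\le1/2$ and $1\le q\le d$, the exact order on that space is $\min(1,q/n)^s$. No constant depends on $n$, $d$ or $q$.

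**AMS subject classifications:** 41A25, 41A46, 41A63, 68T07

**Key words:** Barron spectrum space, neural network, dimension dependence, lower bound, low rank operator.

## 1 Introduction

Function classes defined by spectral moments are standard targets for neural network approximation in high dimension. Barron [1] showed that a finite first moment yields the $L^2$ rate $n^{-1/2}$ for the two-layer networks

$$\mathcal M_n(\sigma):=\Big\{\sum_{i=1}^nc_i\sigma(a_i\cdot x+b_i)\ \Big|\ a_i\in\mathbb R^d,\ b_i,c_i\in\mathbb R\Big\}$$

with a sigmoidal $\sigma$. We consider two realizations of his class, both consisting of real functions. The spectral Barron space $\mathscr B^s$ contains the functions $f(x)=\int e^{2\pi i\xi\cdot x}\,\mathrm d\mu(\xi)$ with

$$\|f\|_{\mathscr B^s}:=\int_{\mathbb R^d}(1+\|\xi\|_1)^s\,\mathrm d|\mu|(\xi)<\infty .$$

The Barron spectrum space $\mathcal B_{s,p}$ of Meng and Ming [10], with $1\le p\le2$, is normed by

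$$\|f\|_{\mathcal B_{s,p}}:=\|f\|_{L^p(\mathbb R^d)}+\int_{\mathbb R^d}\|\xi\|_1^s|\widehat f(\xi)|\,\mathrm d\xi .$$

For either space $X$ and $D:=(-1/2,1/2)^d$, let

$$E_n(X)_q:=\sup_{\|f\|_X\le1}\ \inf_{g\in\mathcal M_n(\sigma)}\|f-g\|_{L^q(D)} .$$

Under a decay condition on $\sigma$, or on a finite combination of its translates, the main theorem of [10] gives

$$E_n(\mathcal B_{s,p})_q\le C\sqrt q\,d^{\,1-1/(2q)-s}\,n^{-\min(1-1/q,\,1/2)},\qquad s\ge1-1/q. \tag{1.1}$$

The closest results fall into two groups. The first controls the dimension but stops at the rate $n^{-1/2}$. Extending [5], Liao, Ming and Yu [6] proved $E_n(\mathscr B^s)_q\le C\sqrt q\,n^{-s}$ for $0<s\le1/2$, with a lower bound of order $n^{-s}$. The second group goes beyond $n^{-1/2}$. Makovoz [9] obtained $n^{-1/2-1/(q^*d)}$ for $s=1$, where $q^*$ is the least even integer not below $q$. For ReLU$^k$ in $L^2$ and fixed $d$, Siegel and Xu obtained the exponent $\frac12+\frac{2s-1}{2(d+1)}$ up to saturation [12], and $\frac12+\frac{2s-1}{2d}$ for $s=k+1$ [13]. Uniform estimates are in [7], and [8] contains a recent account. None of these works identifies the joint order in $n$ and $d$ for $s>1/2$, or the joint order in $n$ and $q$ for $s\le1/2$.

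We address both questions. For $1/2<s<(d+1)/2$ and every activation function named in [10, Remark 6.1], we replace (1.1) by

$$E_n(\mathcal B_{s,p})_q\le C\sqrt q\,d^{\,1/2-s}\,n^{-\frac12-\frac{2s-1}{2d}},\qquad 1\le q<\infty .$$

For ReLU$^k$ and $q\ge2$, neither the power of $n$ nor that of $d$ can be improved. For the same networks we prove

$$E_n(\mathscr B^s)_2\sim d^{\,1/2-s}n^{-\frac12-\frac{2s-1}{2d}}\qquad\Big(\tfrac12<s<\tfrac{d+1}2,\ d\ge2,\ n\ge e^d\Big),$$

$$E_n(\mathscr B^s)_q\sim\min(1,q/n)^s\qquad\Big(0<s\le\tfrac12,\ 1\le q\le d,\ n\ge1\Big).$$

For $s>1/2$ and $n<e^d$, our upper and lower bounds in $L^2$ differ by at most a factor $C(\log 4d)^{s-1/2}$.

The hardest step is the lower bound for $s>1/2$. The weights are unrestricted and the error is taken with respect to the Lebesgue measure on the cube. Passing to a concentric smaller cube or to the inscribed ball therefore loses a factor that is at least exponential in $d$. We avoid this loss by averaging over random segments whose relevant points remain almost uniformly distributed in the whole cube.

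Section 2 contains the upper bounds. Section 3 proves the lower bound that is sharp for $s\le1/2$, and Section 4 the one for $s>1/2$.

We close with the notation. Positive constants $C,c$ may change from line to line and depend at most on $s$ and $\sigma$, never on $n,d,p,q$. We write $A\sim B$ for $cB\le A\le CB$. The Fourier transform is $\widehat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}\,\mathrm dx$, and $\operatorname{sinc}v:=\sin(\pi v)/(\pi v)$. We set $I:=(-1/2,1/2)$. By ReLU$^k$ we mean $t_+^k$ with an integer $k\ge0$, the case $k=0$ being the Heaviside function.

## 2 Approximation rates with explicit dependence on the dimension

We say that $\sigma$ is of *sigmoidal type* if some finite sum $\sum_{j=1}^{n_\sigma}c_j\sigma(a_jt+b_j)$ is bounded and measurable, with limits $0$ at $-\infty$ and $1$ at $+\infty$. The sigmoid, arctan, hyperbolic tangent and ReLU$^k$ are of this type. Define $\rho(1,d):=1$ and

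$$\rho(n,d):=\begin{cases}1+\dfrac{\log n}{\log(ed/\log n)},&1<n\le e^d,\\[2mm] d\,n^{1/d},&n>e^d.\end{cases}$$

The same quantity governs the preasymptotics of periodic Sobolev embeddings [4].

**Theorem 2.1.** *Let $\sigma$ be of sigmoidal type, $1\le q<\infty$ and $n\ge1$.*

(i) *If $0<s\le1/2$, then*
$$E_n(\mathscr B^s)_q\le C\min(1,q/n)^s. \tag{2.1}$$

(ii) *If $1/2<s<(d+1)/2$, then*
$$E_n(\mathscr B^s)_q\le C\sqrt q\,n^{-1/2}\rho(n,d)^{1/2-s}. \tag{2.2}$$

(iii) *If $1/2<s<(d+1)/2$ and $1\le p\le2$, then*
$$E_n(\mathcal B_{s,p})_q\le C\sqrt q\,d^{\,1/2-s}n^{-\frac12-\frac{2s-1}{2d}}. \tag{2.3}$$

Compared with (1.1), the estimate (2.3) gains the factor $d^{1/2-1/(2q)}$ and has a higher rate. The smoothness it requires does not grow with $q$. For $s=1$ and $n\ge e^d$, (2.2) reads $C\sqrt{q/d}\,n^{-1/2-1/(2d)}$. This has the $L^2$ exponent of [9] for every finite $q$, with a prefactor that decays in $d$. Part (i) follows by truncation from the case $s=1/2$, which is due to [6]. Its interest lies in the matching bound of Section 3.

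Since $|D|=1$, we may assume $q\ge2$. For real $n>0$, let $e_n(f)$ be the distance in $L^q(D)$ from $f$ to the sums of a constant and at most $n$ Heaviside neurons. Clearly $e_{n+n'}(f+f')\le e_n(f)+e_{n'}(f')$.

We use two standard tools. First, symmetrization and Khintchine's inequality give, for independent random functions $X_i$ on $D$,

$$\mathbb E\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|_{L^q(D)}^2\le4q\sum_i\mathbb E\|X_i\|_{L^\infty(D)}^2. \tag{2.4}$$

The second is randomized rounding. For a ridge function $G(x)=F(a\cdot x)$ with a real $F\in C^1$, let

$$V(G):=\int_{|t|\le\|a\|_1/2}|F'(t)|\,\mathrm dt,\qquad [G]_\delta:=\delta\lfloor G/\delta+U\rfloor,$$

where $U$ is uniform on $[0,1)$. Then $\mathbb E[G]_\delta=G$ and $|[G]_\delta-G|\le\delta$. By the area formula, the number of $t$ with $|t|\le\|a\|_1/2$ and $F(t)/\delta+U\in\mathbb Z$ has mean $V(G)/\delta$. Hence $[G]_\delta$ is almost everywhere a constant plus a Heaviside network of mean width at most $V(G)/\delta$.

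The first lemma is the importance sampling argument of [5, 6], which goes back to [3].

**Lemma 2.1.** *Let $f=\int G_\xi\,\mathrm d\nu(\xi)$, where $\nu$ is a finite positive measure and the $G_\xi$ are ridge functions with $|G_\xi|\le1$ on $D$. If $V_\xi\ge\max(1,V(G_\xi))$, then*
$$e_n(f)\le C\sqrt{q/n}\int V_\xi^{1/2}\,\mathrm d\nu .$$
*In particular, $e_n(f)\le C\sqrt{q/n}\,\|f\|_{\mathscr B^{1/2}}$.*

*Proof.* Let $S=\int V_\xi^{1/2}\mathrm d\nu$, $P=\int V_\xi^{-1/2}\mathrm d\nu$ and $N=\lfloor nP/(4S)\rfloor$. If $N=0$, then $|f|\le\int\mathrm d\nu\le\sqrt{PS}\le2S/\sqrt n$.

Otherwise, draw $\xi$ from $P^{-1}V_\xi^{-1/2}\mathrm d\nu$ and set $X=PV_\xi^{1/2}[G_\xi]_1$. Then $\mathbb EX=f$ and $\mathbb E\|X\|_{L^\infty}^2\le PS$, and $X$ has mean width at most $S/P$. The average of $N$ independent copies has mean width at most $n/4$. By (2.4), its mean square error is at most $4qPS/N\le32qS^2/n$. Markov's inequality gives a realization with the required width and error.

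For the last assertion, write $\mathrm d\mu=e^{i\phi}\mathrm d|\mu|$, and take $G_\xi=\cos(2\pi\xi\cdot x+\phi(\xi))$ and $V_\xi=2\pi(1+\|\xi\|_1)$. □

When there are few directions, it is better to round in all of them.

**Lemma 2.2.** *If $f=\sum_iG_i$ is a series of ridge functions converging uniformly on $D$, then*
$$e_n(f)\le C\sqrt q\,n^{-1}\Big(\sum_iV(G_i)^{2/3}\Big)^{3/2}.$$

*Proof.* By continuity of $e_n$, we may assume that the sum is finite and has no constant terms. Let $S=\sum_iV(G_i)^{2/3}$ and $\delta_i=4SV(G_i)^{1/3}/n$, and round the terms independently. The network $\sum_i[G_i]_{\delta_i}$ has mean width at most $n/4$. By (2.4) with $X_i=[G_i]_{\delta_i}-G_i$, its mean square error is at most $4q\sum_i\delta_i^2=64qS^3/n^2$. We conclude by Markov's inequality. □

In the next two lemmas, $f=\operatorname{Re}\int e^{2\pi i\xi\cdot x}\mathrm d\mu$ with $|\mu|(\mathbb R^d)\le1$.

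**Lemma 2.3.** *Suppose that $\mu$ is carried by $\{\|\xi\|_1\le R\}$.*

(i) *If $R=d$, then $e_n(f)\le C^d\sqrt q/n$.*

(ii) *If $R=r/18$ for an integer $1\le r\le d$ with $(120d/r)^r\le n$, then $e_{n/2}(f)\le C2^{-r}\sqrt{q/n}$.*

*Proof.* Let $P_j$ be the homogeneous term of degree $j\ge1$ in the Taylor series of $f$. The absolute values of its coefficients sum to at most $(2\pi R)^j/j!$. The polarization identity

$$x_{i_1}\cdots x_{i_j}=\frac1{2^jj!}\sum_{\epsilon\in\{\pm1\}^j}\epsilon_1\cdots\epsilon_j\,(\epsilon_1x_{i_1}+\dots+\epsilon_jx_{i_j})^j$$

writes $P_j=\sum_vG_{j,v}$, where $G_{j,v}$ is a multiple of $(v\cdot x)^j$, $v\in\mathbb Z^d$ and $\|v\|_1\le j$. There are at most $N_j:=2^j\binom{d+j}j$ such vectors. Since $V((v\cdot x)^j/j!)\le2(j/2)^j/j!\le2(e/2)^j$ and $\pi e<9$,

$$\sum_vV(G_{j,v})\le2(9R)^j/j!. \tag{2.5}$$

(i) We have $N_j\le2^d4^j$ and $(18d)^j/j!\le2^{-j}e^{36d}$. Hölder's inequality and (2.5) give

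$$\sum_{j,v}V(G_{j,v})^{2/3}\le2^{d/3}\sum_j\big(2(18d)^j/j!\big)^{2/3}\le C^d,$$

and Lemma 2.2 applies.

(ii) Up to a constant, the Taylor polynomial of degree $r$ is a sum of at most $N_r\le(4ed/r)^r$ ridge functions. By (2.5), their variations sum to at most $2e^{r/2}$. As $16e^2<120$, we have $N_re^r\le4^{-r}n$. Lemma 2.2 with $n/4$ neurons gives the error $C\sqrt q\,(N_re^r)^{1/2}/n\le C2^{-r}\sqrt{q/n}$.

The remainder equals $\int G_\xi\,\mathrm d|\mu|$ with $G_\xi=\operatorname{Re}\big(e^{i\phi(\xi)}\sum_{j>r}(2\pi i\xi\cdot x)^j/j!\big)$. Both $\sup_D|G_\xi|$ and $V(G_\xi)/2$ are at most $\sum_{j>r}(\pi eR/j)^j\le2^{-r}$. We apply Lemma 2.1 to $2^rG_\xi$, again with $n/4$ neurons. □

For higher frequencies we reduce to a discrete family of directions, as in [11], through a localized Fourier expansion, as in [12, Lemma 2]. What matters here is that $R/d$ appears in place of $R$.

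**Lemma 2.4.** *If $R\ge d$ and $\mu$ is carried by $\{R/2<\|\xi\|_1\le R\}$, then*
$$e_n(f)\le C^d\sqrt q\,(R/d)^{(d+1)/2}\,n^{-1}.$$

*Proof.* Put $\kappa=R/d\ge1$. We classify $\xi$ by the first index $i$ with $|\xi_i|=\|\xi\|_\infty$ and by the integer $l$ with $2^{l-2}<|\xi_i|\le2^{l-1}$. Since $R/(2d)<|\xi_i|\le R$, there are at most $3d^2$ classes. Powers of $d$ are absorbed in $C^d$, so it suffices to treat one class, say with $i=1$.

Let $\beta=2^{-l}\xi_1$, so that $1/4<|\beta|\le1/2$. Fix $\psi\in C_c^\infty(-1,1)$ with $\psi=1$ on $I$. For $j\ge2$, we expand $\psi(x_j)e^{2\pi i\xi_jx_j}$ in a Fourier series of period $1/|\beta|\ge2$. On $D$ this gives

$$e^{2\pi i\xi\cdot x}=\sum_{m\in\mathbb Z^{d-1}}c_m(\xi)e^{2\pi i\beta v_m\cdot x},\qquad v_m=(2^l,m),\qquad c_m(\xi)=\prod_{j=2}^d|\beta|\,\widehat\psi(\beta m_j-\xi_j).$$

The directions $v_m$ do not depend on $\xi$. Hence $f=\sum_mG_m$, where $G_m$ is a ridge function with $V(G_m)\le\pi\|v_m\|_1\int|c_m|\,\mathrm d|\mu|$.

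Let $W_m=\prod_{j\ge2}(1+|m_j|/\kappa)$. Then $\|v_m\|_1\le4RW_m$ and $\sum_mW_m^{-2}\le(1+2\kappa)^{d-1}$. Moreover,

$$1+|m_j|/\kappa\le4(1+|\xi_j|/\kappa)(1+|\beta m_j-\xi_j|).$$

The rapid decay of $\widehat\psi$ therefore yields

$$\sum_m|c_m(\xi)|W_m^2\le C^d\prod_{j\ge2}(1+|\xi_j|/\kappa)^2\le C^de^{2\|\xi\|_1/\kappa}\le C^de^{2d}.$$

By Hölder's inequality,

$$\Big(\sum_mV(G_m)^{2/3}\Big)^{3/2}\le\Big(\sum_mV(G_m)W_m\Big)\Big(\sum_mW_m^{-2}\Big)^{1/2}\le C^dR\,\kappa^{(d-1)/2}.$$

Since $R=d\kappa$, Lemma 2.2 completes the proof. □

*Proof of Theorem 2.1.* The ball $\{\|\xi\|_1\le d/20\}$ has volume $(d/10)^d/d!\le(e/10)^d$. By the Hölder and Hausdorff–Young inequalities, the integral of $|\widehat f|$ over it is at most $(e/10)^{d/2}\|f\|_{L^p}$. Consequently, as in [10, Lemma 2.1],

$$\int_{\mathbb R^d}(d+\|\xi\|_1)^s|\widehat f(\xi)|\,\mathrm d\xi\le C\|f\|_{\mathcal B_{s,p}}. \tag{2.6}$$

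For $n<2n_\sigma$, the zero network satisfies all three estimates; for (2.3) this uses (2.6). By dominated convergence, constants and Heaviside neurons lie in the $L^q(D)$ closure of $\mathcal M_{n_\sigma}(\sigma)$. Thus for $n\ge2n_\sigma$, the distance from $f$ to $\mathcal M_n(\sigma)$ is at most $e_{n/(2n_\sigma)}(f)$. Since $\rho(2n,d)\le C\rho(n,d)$, it remains to prove the estimates for $e_n(f)$, with real $n\ge1$ and $f$ of norm one.

(i) We may assume $n\ge q$. The part of $f$ with $1+\|\xi\|_1>n/q$ is bounded by $(q/n)^s$. The other part has $\mathscr B^{1/2}$ norm at most $(n/q)^{1/2-s}$, and Lemma 2.1 gives (2.1).

(ii) Let $C_*\ge e$ be a large constant depending on $s$. We distinguish two cases.

*Case a).* Let $n\ge C_*^d$, and let $J\ge0$ be the largest integer with $2^J\le n^{1/d}/C_*$. Write $f=f_0+\dots+f_J+f_\infty$, where the terms correspond to the regions

$$\|\xi\|_1\le d,\qquad 2^{j-1}d<\|\xi\|_1\le2^jd\quad(1\le j\le J),\qquad \|\xi\|_1>2^Jd .$$

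Lemma 2.1 gives $e_{n/2}(f_\infty)\le C\sqrt{q/n}\,(2^Jd)^{1/2-s}$.

The spectral measure of $f_j$ has mass at most $C2^{-js}$. We assign to it $n_j=n/(4(J-j+1)^2)$ neurons, so that $\sum_jn_j\le n/2$. As $d$ is an integer, $\gamma:=(d+1)/2-s$ is bounded below by a positive constant depending only on $s$. Lemmas 2.3(i) and 2.4 give

$$\sum_{j=0}^Je_{n_j}(f_j)\le C^d\frac{\sqrt q}n2^{J\gamma}=\sqrt{q/n}\,(2^Jd)^{1/2-s}\cdot C^dd^{\,s-1/2}\big(2^{Jd}/n\big)^{1/2}.$$

Since $2^{Jd}/n\le C_*^{-d}$, the factor after the dot is at most one for large $C_*$. As $2^Jd\sim dn^{1/d}$, (2.2) follows.

*Case b).* Let $n<C_*^d$. Put $n'=\min(n,e^d)$, $r_0=(\rho(n',d)-1)/10$ and $r=\lfloor r_0\rfloor$. Then $r_0\le d/10$ and $\rho(n,d)\le C(r+1)$. If $r=0$, Lemma 2.1 suffices. Otherwise, with $A=\log(ed/\log n')\ge1$,

$$r\log\frac{120d}r\le r_0\log\frac{120d}{r_0}=\frac{\log n'}{10A}\Big(A+\log A+\log\frac{1200}e\Big)\le\log n .$$

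We apply Lemma 2.3(ii) to the part of $f$ with $\|\xi\|_1\le r/18$ and Lemma 2.1 to the rest. This gives $e_n(f)\le C\sqrt{q/n}\,(2^{-r}+r^{1/2-s})$, which proves (2.2).

(iii) By (2.6), $\|f\|_{\mathscr B^s}\le C$ and $\|f\|_{\mathscr B^{1/2}}\le Cd^{1/2-s}$. Hence (2.3) follows from (ii) for $n>e^d$, and from Lemma 2.1 for $n\le e^d$. □

**Remark 2.1.** The setting of [10] also admits decaying activation functions that are not of sigmoidal type. For these we still gain the power of $d$. Let $|\sigma(t)|\le A(1+|t|)^{-\alpha}$ with $\alpha>1$, and suppose $\sigma$ is nonzero in $L^1$. After a dilation, $\widehat\sigma(1)\ne0$, so that $\cos(2\pi t+\phi)=\int\sigma(t+b)w_\phi(b)\,\mathrm db$ with $|w_\phi|\le C$.

Let $t=\xi\cdot x$ and $N=\lceil1+\|\xi\|_1\rceil$. The integral over $|b|\le N$ is the mean of $\sum_{j=-N}^{N-1}\sigma(t+j+U)w_\phi(j+U)$, a uniformly bounded network of width $2N$. The rest is a superposition of single neurons bounded on $D$ by $C(1+|b|)^{-\alpha}$. The proof of Lemma 2.1 applies with these networks, suitably normalized, in place of $[G_\xi]_1$. Thus (2.1) holds for such $\sigma$, and (2.6) gives $E_n(\mathcal B_{s,p})_q\le C\sqrt q\,d^{1/2-s}n^{-1/2}$ for all $s\ge1/2$.

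## 3 The sharp dependence on $q$

**Theorem 3.1.** *Let $\sigma$ be ReLU$^k$, $s>0$, $1\le q\le\infty$ and $n\ge1$. Then*
$$E_n(\mathscr B^s)_q\ge c\,\min\Big(1,\frac{\min(q,d)}n\Big)^s .$$
*In particular, (2.1) is the exact order for $0<s\le1/2$ and $1\le q\le d$.*

Taking $n=q=d$ shows that $\sqrt q$ in (2.2) cannot be replaced by $o(\sqrt q)$. Taking $q=\infty$ and $s=1/2$ shows that the factor $\sqrt d$ in the uniform estimate $C\sqrt{(1+d\log n)/n}$ of [6, Theorem 3.6] is needed for every $n\ge d$.

The lower bound $n^{-s}$ follows from counting polynomial pieces along a line; see [5, 14]. To gain the factor $q^s$, we count the cells of a hyperplane arrangement.

*Proof of Theorem 3.1.* Freezing some variables in a network leaves a network of the same width. By Fubini's theorem, a lower bound in a smaller dimension is therefore valid in dimension $d$. So we may assume $q\ge d$.

Let $N=\lceil n/d\rceil$, let $L$ be a large integer depending only on $k$, and set

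$$F(x)=\frac1d\sum_{j=1}^d\cos(2\pi LNx_j),\qquad\|F\|_{\mathscr B^s}=(1+LN)^s .$$

It suffices to show that $\|F-g\|_{L^q(D)}\ge c$ for all $g\in\mathcal M_n(\sigma)$.

Take the hyperplanes of the neurons of $g$, together with those that cut $D$ into cubes of side $1/N$. There are at most $2Nd$ of them, so they divide $D$ into at most $\sum_{j\le d}\binom{2Nd}j\le(2eN)^d$ open convex cells. On each cell, $g$ is a polynomial of degree at most $k$.

The set $S=\{x\in D\mid\cos(2\pi LNx_j)\ge1/2\text{ for all }j\}$ has volume $3^{-d}$. By the Cauchy–Schwarz inequality, the pairs $(x,x')\in S\times S$ lying in a common cell form a set of measure at least $9^{-d}(2eN)^{-d}\ge(50N)^{-d}$. Draw $(x,x')$ uniformly from this set, and put $v=N(x'-x)\in[-1,1]^d$. The density of $(x,v)$ is at most $50^d$. Hence $\mathbb E\prod_j|v_j|^{-1/2}\le200^d$, and Jensen's inequality gives

$$\frac1d\sum_{j=1}^d\mathbb E\log\frac1{|v_j|}\le11. \tag{3.1}$$

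Let $U$ be an independent uniform variable on $[0,1]$, and define

$$x^{(l)}=x+\frac{lU}{k+1}\,\frac vN,\qquad l=0,\dots,k+1 .$$

These points are equally spaced on a segment in one cell, so $\sum_l(-1)^l\binom{k+1}lg(x^{(l)})=0$. Each $x^{(l)}$ has density at most $100^d$, and $F(x^{(0)})\ge1/2$. For $l\ge1$, integration in $U$ gives

$$\big|\mathbb E_U\cos(2\pi LNx^{(l)}_j)\big|\le\min\Big(1,\frac{k+1}{L|v_j|}\Big)\le\frac{k+1}{\sqrt L}+\frac{2\log(1/|v_j|)}{\log L}.$$

By (3.1), we can fix $L$ so that $|\mathbb EF(x^{(l)})|\le2^{-k-3}$ for $l\ge1$. It follows that

$$\frac14\le\sum_{l=0}^{k+1}(-1)^l\binom{k+1}l\mathbb E(F-g)(x^{(l)})\le2^{k+1}100^{d/q}\|F-g\|_{L^q(D)} .$$

Since $q\ge d$, the proof is complete. □

## 4 The sharp dependence on the width and the dimension

**Theorem 4.1.** *Let $\sigma$ be ReLU$^k$ or arctan, and let $s>1/2$, $d\ge2$ and $2\le q\le\infty$.*

(i) *There holds*
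$$E_n(\mathscr B^s)_q\ge c\begin{cases}n^{-1/2}(\log n)^{1/2-s},&2\le n<e^d,\\ d^{\,1/2-s}n^{-\frac12-\frac{2s-1}{2d}},&n\ge e^d.\end{cases}$$

(ii) *There is a constant $C$ such that, for $1\le p\le2$ and $n\ge(Cd)^d$,*
$$E_n(\mathcal B_{s,p})_q\ge c\,d^{\,1/2-s}n^{-\frac12-\frac{2s-1}{2d}} .$$

For fixed $q$, part (ii) matches (2.3), and part (i) matches (2.2) when $n\ge e^d$. For $n<e^d$, the ratio of (2.2) to the bound in (i) is at most $C\sqrt q\,\log^{s-1/2}(ed/\log n)$.

**Remark 4.1.** A threshold at least exponential in $d$ is unavoidable in (ii). Indeed, Beckner's sharp Hausdorff–Young inequality [2] gives $\|f\|_{L^4(\mathbb R^d)}\le0.94^d\|\widehat f\|_{L^{4/3}}$. Together with (2.6), this shows that $\|f\|_{L^2(D)}\le C\,0.94^d\|f\|_{\mathcal B_{s,p}}$.

To prove Theorem 4.1, we map functions linearly to integral kernels, in such a way that each neuron has rank at most two. This is in the spirit of Kronecker's theorem on Hankel operators. A suitable sum of $M$ plane waves of frequency $R$ will have about $MR$ large singular values. The following coupling keeps the norm of the map independent of $d$.

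**Lemma 4.1.** *There exist an absolute constant $C_0\ge1$, a random element $\omega$, and uniform variables $z,z'$ on $[0,1]$, with $\omega,z,z'$ independent, together with $I$-valued variables*
$$Y(\theta)=Y_0(\omega,\theta)+\ell(\omega)w(\theta)z,\qquad Y'(\theta')=Y_0'(\omega,\theta')+\ell(\omega)w(\theta')z',\qquad\theta,\theta'\in[\tfrac12,2],$$
*with the following properties. We have $w\ge1/2$, $0<\ell\le1$ and $\mathbb E\log(1/\ell)\le C_0$. For every $\lambda\in[0,1]$, the variable $\lambda Y(\theta)+(1-\lambda)Y'(\theta')$ has density at most*
$$1+C_0\delta^2,\qquad\text{where }\delta:=\lambda\theta-(1-\lambda)\theta' .$$

*Proof.* *Step 1.* We write the uniform law as a mixture of hat densities. Let $B(y)=(1-|y|)_+$. The sums $S_l(y)=\sum_{j=3}^{2^l-3}B(2^ly-j)$, $l\ge3$, tend to one on $(0,1)$. Comparing nodal values shows that $S_{l+1}-S_l$ is the sum of the hats $B(2^{l+1}y-j)$, $j=3,4,5$, with weights $1,1,\frac12$, and of their mirror images. After a translation, we obtain

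$$1=\sum_i\alpha_iB\big((y-y_i)/h_i\big)\quad\text{on }I,\qquad0<\alpha_i\le1,\qquad3h_i\le\operatorname{dist}(y_i,\partial I)\le5h_i .$$

Here each $h_i$ is of the form $2^{-l}$, and each such value occurs at most six times. The intervals $\{|y-y_i|\le\sqrt5h_i\}$ lie in $I$. They have bounded overlap, because their points are at distance between $h_i/2$ and $8h_i$ from $\partial I$.

Let $(\bar y,h)=(y_i,h_i)$ with probability $\alpha_ih_i$, and let $X$ be independent with density $B$. For $1\le\varrho\le\sqrt5$ we have $\varrho^{-1}B(x/\varrho)\le B(x)+(\varrho-1)\mathbf 1_{|x|\le\sqrt5}$. Therefore

$$\bar y+\varrho hX\ \text{ has density at most }\ 1+C(\varrho-1). \tag{4.1}$$

*Step 2.* We realize $B$ as the marginal of a rotation invariant law in $\mathbb R^4$. Let $\Theta$ consist of the first four coordinates of a uniform point of $\mathbb S^4$. Its density on the unit ball is proportional to $(1-|\cdot|^2)^{-1/2}$, and $\Theta_1$ has density $\frac34(1-y^2)_+$. Let $r=1$ with probability $2/3$, and let $r$ have density $2r/3$ on $(0,1)$. We take $\Theta$, $r$ and $(\bar y,h)$ independent. The density of $r\Theta_1$ on $[-1,1]$ is

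$$\tfrac12(1-y^2)+\tfrac12\int_{|y|}^1(1-y^2/r^2)\,\mathrm dr=1-|y|=B(y).$$

*Step 3.* We make the coordinates of $\Theta$ conditionally independent. Let $U$ be an independent uniform variable on $(0,1)$, and put $H=U(1-|\Theta|^2)^{-1/2}$. Given $H$, the point $\Theta$ is uniform on the open set $O=\{x\in\mathbb R^4\mid1-H^{-2}<|x|^2<1\}$. Since

$$|\Theta|^2-(1-H^{-2})=(1-|\Theta|^2)(U^{-2}-1)\ge2(1-|\Theta|)(1-U),$$

the distance from $\Theta$ to the complement of $O$ is at least $(1-|\Theta|)(1-U)$.

Partition $O$ into maximal dyadic cubes, and let $x_*+\ell_0[0,1)^4$ be the one containing $\Theta$. By maximality, $4\ell_0\ge(1-|\Theta|)(1-U)$. Moreover $\Theta=x_*+\ell_0(z_1,z_2,z,z')$, where the last vector is uniform on $[0,1]^4$ and independent of $(x_*,\ell_0)$. Set $\omega=(\bar y,h,r,x_*,\ell_0,z_1,z_2)$ and $\ell=hr\ell_0$. The logarithms of $h$, $r$, $1-|\Theta|$ and $1-U$ are integrable, hence so is $\log\ell$.

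*Step 4.* Let $w(\theta)=(2\theta-(1+\theta)^2/4)^{1/2}$, which is at least $1/2$ on $[\frac12,2]$. Define

$$\mathbf a=\Big(\frac{1+\theta}2,\ 1-\theta,\ w(\theta),\ 0\Big),\qquad\mathbf b=\Big(1-\theta',\ \frac{1+\theta'}2,\ 0,\ w(\theta')\Big).$$

Then $|\mathbf a|^2=1+\theta^2$, $|\mathbf b|^2=1+\theta'^2$ and $\mathbf a\cdot\mathbf b=1-\theta\theta'$. Hence $|\lambda\mathbf a+(1-\lambda)\mathbf b|^2=1+\delta^2\le5$. The variables $Y=\bar y+hr\,\mathbf a\cdot\Theta$ and $Y'=\bar y+hr\,\mathbf b\cdot\Theta$ lie in $I$ and have the stated form. By rotation invariance, $\lambda Y+(1-\lambda)Y'$ has the law of $\bar y+\sqrt{1+\delta^2}\,hX$, and (4.1) finishes the proof. □

We now construct the map. Write $x=(t,y)\in I\times I^m$ with $m=d-1$, and put $k=0$ if $\sigma$ is arctan. Let $N=64\lceil C_0\rceil m$, $R\ge2N$ and $L\ge1$. Set

$$\Lambda=\{R/4+jL\mid j\in\mathbb Z,\ 0\le j\le R/(2L)\},\qquad J=\#\Lambda\ge R/(2L).$$

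Take $m$ independent copies of the variables in Lemma 4.1, and collect them into $\omega$ and $z,z'\in[0,1]^m$. For $\tau\in\Lambda$ and $\tau'\in R-\Lambda$, we obtain points of $I^m$,

$$Y=Y\big(R/(2\tau)\big),\qquad Y'=Y'\big(R/(2\tau')\big),\qquad y_\lambda=\lambda Y+(1-\lambda)Y' .$$

Given $\omega$, the point $Y$ depends only on $(\tau,z)$, and $Y'$ only on $(\tau',z')$.

Fix an even smooth probability density $\chi_0$ supported in $[-1/8,1/8]$ with $\Phi_0:=\widehat\chi_0\ge0$. Let $\chi$ be its convolution with $N$ copies of the uniform density on $[-1/(2R),1/(2R)]$. Then $\chi$ is an even probability density in $C_c^\infty(I)$, and $\Phi(v):=\widehat\chi(v)=\Phi_0(v)\operatorname{sinc}^N(v/R)$. In particular,

$$0\le\Phi(v)\le\Phi_0(v)e^{-N\min(1,v^2/R^2)},\qquad\Phi(v)\ge\tfrac12\ \text{ for }|v|\le\tfrac13 . \tag{4.2}$$

Let $\varphi_\tau(t)=\chi(t)e^{-2\pi i\tau t}$. For a bounded Borel function $u$ on $D$, define

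$$Tu:=\frac{R^{-k-1}}{(2\pi i)^{k+2}}\int_0^1\!\iint_{I^2}u\big(\lambda t+(1-\lambda)t',y_\lambda\big)\,(-\partial_t-\partial_{t'})^{k+2}\big[\varphi_\tau(t)\varphi_{\tau'}(t')\big]\,\mathrm dt\,\mathrm dt'\,\mathrm d\lambda .$$

For each $\omega$, we regard $Tu$ as a kernel with row variable $(\tau,z)$ and column variable $(\tau',z')$. We use the counting measure in $\tau,\tau'$ and the Lebesgue measure in $z,z'$, and write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

**Lemma 4.2.** (i) *There holds $\mathbb E_\omega\|Tu\|_{HS}^2\le C_kJ\|u\|_{L^2(D)}^2$, where $C_k$ depends only on $k$.*

(ii) *If $u(x)=\sigma(a\cdot x+b)$, then $Tu$ has rank at most two for every $\omega$.*

*Proof.* (i) Extend $u$ by zero, and let $\widehat u(\nu,y)$ be its Fourier transform in $t$. With $v=\tau-\lambda\nu$ and $v'=\tau'-(1-\lambda)\nu$, Plancherel's theorem gives

$$Tu=R^{-k-1}\int_0^1\!\int_{\mathbb R}\nu^{k+2}\,\widehat u(\nu,y_\lambda)\,\Phi(v)\Phi(v')\,\mathrm d\nu\,\mathrm d\lambda .$$

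Let $\Psi=\Phi_0*\Phi_0$, which is a Schwartz function. A change of variable shows that

$$|\nu|\int_0^1\Phi_0(v)\Phi_0(v')\,\mathrm d\lambda\le\Psi(\tau+\tau'-\nu). \tag{4.3}$$

Thus the measure $|\nu|\Phi(v)\Phi(v')\,\mathrm d\nu\,\mathrm d\lambda$ has bounded mass, and the Cauchy–Schwarz inequality yields

$$|Tu|^2\le C\int_0^1\!\int_{\mathbb R}|\nu/R|^{2k+2}\,|\widehat u(\nu,y_\lambda)|^2\,|\nu|\,\Phi(v)\Phi(v')\,\mathrm d\nu\,\mathrm d\lambda .$$

For every $\nu$, the number $\delta$ of Lemma 4.1 equals $\frac R{2\tau\tau'}(\lambda v'-(1-\lambda)v)$. Since $|\delta|\le2$ and $\tau,\tau'\ge R/4$,

$$\delta^2\le64\big[\min(1,v^2/R^2)+\min(1,v'^2/R^2)\big].$$

The density of $y_\lambda$ on $I^m$ is at most $e^{C_0m\delta^2}$. By (4.2) and the choice of $N$, we have $e^{C_0m\delta^2}\Phi(v)\Phi(v')\le\Phi_0(v)\Phi_0(v')$. Using (4.3) again, we get

$$\mathbb E_{\omega,z,z'}|Tu|^2\le C\int_{\mathbb R}|\nu/R|^{2k+2}\,\Psi(\tau+\tau'-\nu)\,\|\widehat u(\nu,\cdot)\|_{L^2(I^m)}^2\,\mathrm d\nu .$$

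Now $|\nu/R|\le2+|\tau+\tau'-\nu|$, and the points $\tau'$ are $1$-separated. The sum over $\tau'$ is therefore at most $C_k\|u\|_{L^2(D)}^2$. Summing over $\tau$ proves (i).

(ii) Let $h(x)=a\cdot x+b$ and $u_\varepsilon=(h+i\varepsilon)^k\log(h+i\varepsilon)$ for real $\varepsilon\ne0$, with the principal logarithm. Then $\partial_t^{k+2}u_\varepsilon=-k!\,a_1^{k+2}(h+i\varepsilon)^{-2}$. We integrate by parts and use Feynman's identity $\int_0^1(\lambda A+(1-\lambda)B)^{-2}\mathrm d\lambda=1/(AB)$. This shows that $Tu_\varepsilon$ is a constant multiple of

$$\int_I\frac{\varphi_\tau(t)\,\mathrm dt}{h(t,Y)+i\varepsilon}\cdot\int_I\frac{\varphi_{\tau'}(t')\,\mathrm dt'}{h(t',Y')+i\varepsilon},$$

which has rank at most one. As $\overline{u_\varepsilon}=u_{-\varepsilon}$, the kernel $T(\operatorname{Im}u_\varepsilon)$ has rank at most two.

The map $T$ annihilates polynomials of degree at most $k$, so we may assume $a\ne0$. The identity $\arctan h=\pi/2-\operatorname{Im}\log(h+i)$ settles the case of arctan. For ReLU$^k$, the functions $h^k-\pi^{-1}\operatorname{Im}u_\varepsilon$ converge boundedly to $h_+^k$ off $\{h=0\}$ as $\varepsilon\downarrow0$. If $a_1=0$, then $Tu=0$. Otherwise, dominated convergence gives convergence of the kernels in the Hilbert–Schmidt norm, and the rank bound passes to the limit. □

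The target function is

$$F(t,y)=e^{2\pi iRt}K(y),\qquad K(y)=\sum_{j=1}^M\epsilon_je^{2\pi i\zeta_j\cdot y},$$

where the signs $\epsilon_j$ and the frequencies $\zeta_j\in[0,R/(Lm)]^m$ are independent and uniform. Note that $\|\zeta_j\|_1\le R/L$.

**Lemma 4.3.** *There are absolute constants $L\ge1$ and $C_2\ge8L$, and a constant $c_k\in(0,1)$, with the following property. If $1\le M\le(R/(C_2m))^m$, then with probability at least $1/4000$,*
$$\|F-g\|_{L^2(D)}\ge c_k\sqrt M$$
*for all networks $g$ with complex outer weights and at most $MR/(8L)$ neurons.*

*Proof.* We take $C_2=256e^{2C_0}L$, so that the hypothesis implies $R\ge2N$. A direct calculation from the definition of $T$ gives

$$TF=\int_0^RK(y_{\alpha/R})\,\Phi(\tau-\alpha)\,\Phi(\tau'-R+\alpha)\,\mathrm d\alpha .$$

We compare this with the block diagonal kernel

$$A=\mathbf 1_{\tau+\tau'=R}\ \kappa_\tau K(y_{\tau/R}),\qquad\kappa_\tau=\int_0^R\Phi(\tau-\alpha)^2\,\mathrm d\alpha\ge\frac16,$$

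where the last inequality follows from (4.2). Averaging over the signs, we have

$$\mathbb E_\epsilon|K(y)|^2=M,\qquad\mathbb E_\epsilon|K(y_{\alpha/R})-K(y_{\tau/R})|^2\le M\big(2\pi|\alpha-\tau|/L\big)^2 .$$

By Minkowski's inequality, $(\mathbb E_\epsilon|TF-A|^2)^{1/2}$ is at most $C\sqrt M/L$ if $\tau+\tau'=R$, and at most $\sqrt M\,\Psi(\tau+\tau'-R)$ otherwise. Since $\tau+\tau'-R\in L\mathbb Z$, there is an absolute constant $C_1$ with

$$\mathbb E_\epsilon\|TF-A\|_{HS}^2\le C_1JM/L^2. \tag{4.4}$$

Next we count the large singular values of $A$. Let $\gamma_\tau=(\tau/R)\,w(R/(2\tau))\ge1/8$, and let $\ell_1,\dots,\ell_m$ be the copies of $\ell$. By Lemma 4.1,

$$A=\sum_{\tau\in\Lambda}\sum_{j=1}^M\Delta_{\tau,j}\,e_{\tau,j}\otimes e'_{\tau,j},\qquad|\Delta_{\tau,j}|\ge\frac16 .$$

Here $e_{\tau,j}$ is the unit vector $\exp(2\pi i\gamma_\tau\sum_l\ell_l\zeta_{j,l}z_l)$ supported on $\{\tau\}\times[0,1]^m$, and $e'_{\tau,j}$ is defined in the same way with $R-\tau$ and $z'$. Let $G$ and $G'$ be the Gram matrices of these two systems, and set

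$$Z=4\|G-\mathrm{Id}\|_{HS}^2+4\|G'-\mathrm{Id}\|_{HS}^2 .$$

Together, $G$ and $G'$ have at most $Z$ eigenvalues below $1/2$. The operator $A$ is the composition of the analysis map of $(e'_{\tau,j})$, the diagonal matrix $\Delta$, and the synthesis map of $(e_{\tau,j})$. Each small eigenvalue can be excluded by one linear condition. Hence, on a subspace of dimension at least $JM-Z$, these three maps successively multiply norms by at least $2^{-1/2}$, $1/6$ and $2^{-1/2}$. So $A$ has at least $JM-Z$ singular values not below $1/12$.

By Lemma 4.2(ii), $Tg$ has rank at most $MR/(4L)\le JM/2$. The Eckart–Young theorem now gives

$$\|A-Tg\|_{HS}^2\ge(JM/2-Z)/144. \tag{4.5}$$

The event $\Omega=\{\sum_l\log(1/\ell_l)\le2C_0m\}$ depends only on $\omega$ and has probability at least $1/2$. For $\omega\in\Omega$ and $j\ne j'$, the identity $\int_{\mathbb R}\operatorname{sinc}^2=1$ gives

$$\mathbb E_\zeta|\langle e_{\tau,j},e_{\tau,j'}\rangle|^2=\prod_{l=1}^m\mathbb E_\zeta\operatorname{sinc}^2\big(\gamma_\tau\ell_l(\zeta_{j,l}-\zeta_{j',l})\big)\le\Big(\frac{8e^{2C_0}Lm}R\Big)^m\le\frac1{32M}.$$

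The same bound holds for the second system, and vectors with different $\tau$ are orthogonal. Hence $\mathbb E_\zeta Z\le JM/4$ on $\Omega$.

Consider the following function of the signs and frequencies, which does not involve $g$:

$$\Xi=\mathbb E_\omega\Big[\mathbf 1_\Omega\,\frac{JM/2-Z}{144}-2\|TF-A\|_{HS}^2\Big].$$

By Lemma 4.2(i) and (4.5), every $g$ as in the statement satisfies

$$2C_kJ\|F-g\|_{L^2(D)}^2\ge\mathbb E_\omega\big[\|A-Tg\|_{HS}^2-2\|TF-A\|_{HS}^2\big]\ge\Xi .$$

By (4.4), $\mathbb E\,\Xi\ge JM(1/1152-2C_1/L^2)$. We fix $L$ so that this is at least $JM/2000$. Since $\Xi\le JM$, we have $\Xi\ge JM/4000$ with probability at least $1/4000$. □

*Proof of Theorem 4.1.* It suffices to treat $q=2$.

(i) Suppose first that $n\ge d$, and take

$$R=2C_2d\,n^{1/d},\qquad M=\lceil16Ln/R\rceil .$$

Then $M\le2n^{1-1/d}\le(R/(C_2m))^m$. Also $n/R\ge d^{-1/d}/(2C_2)$, so that $M\sim n/R$. Lemma 4.3 provides an $F$ at distance at least $c_k\sqrt M$ from all complex networks with $2n$ neurons. Therefore $\operatorname{Re}F$ or $\operatorname{Im}F$ is at distance at least $c_k\sqrt M/2$ from $\mathcal M_n(\sigma)$. Both functions have $\mathscr B^s$ norm at most $M(1+2R)^s$. Hence

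$$E_n(\mathscr B^s)_2\ge cM^{-1/2}R^{-s}\ge c\,n^{-1/2}\big(dn^{1/d}\big)^{1/2-s}. \tag{4.6}$$

This covers $n\ge e^d$. For $3\le n<e^d$, we apply (4.6) in dimension $d'=\lceil\log n\rceil$, as in the proof of Theorem 3.1. Here $2\le d'\le\min(d,n)$ and $d'n^{1/d'}\le2e\log n$. The case $n=2$ follows from $E_2\ge E_3$.

(ii) Keep $R$ and $M$. Let $\eta=10^{-4}c_k/2$ and $\psi(x)=e^{-\pi\eta|x|^2/d}$. Then $|1-\psi|\le\eta$ on $D$ and $\|\psi\|_{L^p(\mathbb R^d)}\le(d/\eta)^{d/2}$. Moreover, $\widehat\psi$ is a Gaussian probability density with $\int\|\xi\|_1^s\widehat\psi\,\mathrm d\xi\le Cd^{s/2}$.

We have $\mathbb E|F(x)|^2=M$ for all $x$, and $p\le2$. By Markov's inequality, outside an event of probability at most $2\cdot10^{-4}<1/4000$,

$$\|F\|_{L^2(D)}\le10^4\sqrt M,\qquad\|\psi F\|_{L^p(\mathbb R^d)}\le10^4\sqrt M\,(d/\eta)^{d/2}.$$

Choose an $F$ that satisfies these two bounds and the conclusion of Lemma 4.3. Then $\psi F$ is at distance at least $c_k\sqrt M/2$ from all complex networks with $2n$ neurons.

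If $n\ge(8C_2\eta^{-2}d)^d$, then $M\ge n^{1-1/d}/(2C_2d)\ge(d/\eta)^d$, because $4^{d-1}\ge d^2$ and $2(d-1)\ge d$. Hence the real and imaginary parts of $\psi F$ have $\mathcal B_{s,p}$ norm at most $CMR^s$. We conclude as in (4.6). □

## 5 Conclusion

For ReLU$^k$ networks, $1/2<s<(d+1)/2$ and fixed $2\le q<\infty$, the optimal form of the estimate (1.1) has the rate $n^{-1/2-(2s-1)/(2d)}$ and the prefactor $d^{1/2-s}$. On $\mathscr B^s$ with $s\le1/2$ and $q\le d$, the error has the exact order $\min(1,q/n)^s$.

Several cases are not settled here. For $s>1/2$, a factor $\log^{s-1/2}(ed/\log n)$ separates our bounds on $\mathscr B^s$ when $n<e^d$, and the matching lower bound on $\mathcal B_{s,p}$ requires $n\ge(Cd)^d$. In the same range of $s$, we have no matching lower bound for $q<2$, and we do not know whether the factor $\sqrt q$ is needed at every width. For $s\le1/2$, the exact dependence on $q$ is open when $q$ is much larger than $d$.
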